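# The Computational Cost of Many Classes in Learning with Local Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local label differential privacy, the features are public and each label is randomized by its owner. Vector approximation makes the statistical cost of having $K$ classes logarithmic in $K$. We show that for polynomial-time learners the cost is polynomial in $K$, whatever privacy mechanism they use, assuming that learning with errors (LWE) is hard. This happens already for a linear network with two hidden units and standard Gaussian features.

Let $\theta$ be the product of the privacy parameter and the gap between the two largest class probabilities, and suppose that $\theta\le K^{-\delta}$ for an arbitrarily small $\delta>0$. In dimension $d\ge K/\theta^2$, about $d/\theta^2$ samples suffice with unlimited computation. We prove that the polynomial-time sample complexity is $(d+K\sqrt d)/\theta^2$, up to a factor $K^{O(\delta)}$. For a smaller class, subexponential LWE gives a gap of $\mathrm{polylog}(K)$ against $K$ samples. We also show that multi-stage training saves efficient learners a polynomial factor, although here it saves at most a logarithmic factor statistically.

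## 1 Introduction

Label differential privacy (DP) protects the labels of a training set and treats the features as public [1, 2]. In the local version, the learner sees only a randomized report about each label. A central difficulty is that accuracy deteriorates as the number of classes $K$ grows.

Zhao et al. [3] address this difficulty by vector approximation, which reports a noisy indicator for every class. They prove that the estimation error of nearest neighbors then grows only as $\sqrt{\ln K}$. For a neural network whose classes share a learned representation, they argue informally that the dependence is similarly mild, with little extra computation. This leaves a basic question. Can an *efficient* learner avoid a polynomial dependence on $K$ when the representation has to be learned?

We show that in general it cannot, and we determine the loss. Our classifier is the Bayes classifier of the synthetic experiment in [3], which cuts a plane into $K$ equal sectors. We hide the plane among $2d$ Gaussian features and let an unknown output layer assign class names to the sectors. Let $\rho$ be the gap between the two largest class probabilities, let $\epsilon\le1$ be the privacy parameter, and put $\theta=\epsilon\rho$. Table 1 lists the resulting sample sizes.

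| Learner | Arbitrary output layer, $d\ge K/\theta^2$ | Affine output layer, $d= \lceil K^{\delta}\rceil$ |
|---|---|---|
| Non-private, efficient | at most $d/\rho^2$ | at most $1/\rho^2$ |
| Private, unlimited time | $d/\theta^2$ | $1/\theta^2$ |
| Private, efficient, multi-stage | $(d+K\sqrt d)/\theta^2$ | $K/\theta^2$ |
| Private, efficient, single-stage | between $d\sqrt K/\theta$ and $dK/\theta^2$ | $K/\theta^2$ |

*Table 1. Sample complexity, omitting factors $K^{O(\delta)}$. The lower bounds in the last two rows assume LWE and $\theta\le K^{-\delta}$.*

The main obstacle in the lower bound is that the learner chooses the noise. Each mechanism may depend on all features and all earlier reports. We show that LWE samples yield short lists that contain the true label but look independent of the features. Such a list suffices to imitate any private mechanism, up to a bias. The bias is small while the learner is ignorant of the output layer, and a few exact samples cancel it.

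This paper makes three contributions.

- We prove sample lower bounds for every efficient protocol that randomizes each label once. They follow from a standard lattice assumption and are not limited to statistical query or low-degree algorithms.
- We give an efficient multi-stage method that matches them.
- We separate single-stage from multi-stage training computationally. For $d\ge K^2$, multi-stage training is statistically optimal up to logarithms. Every efficient single-stage method loses a factor of about $\theta\sqrt K$, which can be close to $\sqrt K$.

## 2 Related Work

**Local label DP.** RRWithPrior [2] uses several stages, while ALIBI [4] and vector approximation [3] use one. The mechanism of [3] is a form of RAPPOR [5]. Two later works are closest to ours.

*1) Nonparametric rates [6].* This work finds the minimax rate for smooth classification up to logarithmic factors in $K$. Its methods do not learn a representation.

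*2) Convex optimization [7].* For $\epsilon\le1$ and large $N$, the optimal excess risk for Lipschitz convex losses has order $\sqrt K/(\epsilon\sqrt N)$. The lower bound is information-theoretic and uses a loss that encodes distribution estimation. No such argument applies to our problem, where the statistical cost of $K$ is logarithmic.

**Interaction in local DP.** The separations in [8, 9, 10] are information-theoretic and protect the whole record. Ours concerns labels only, and disappears if computation is free.

**Computational lower bounds.** Polynomial gaps in sample size are known from assumptions on planted clique and random formulas [11, 12]. Continuous LWE was introduced in [13]. The conversion of LWE samples into Gaussian samples in our appendix follows [14]. These tools give hardness of learning halfspaces with adversarial noise [15, 16]. For noiseless regression with oblivious outliers, [17] proves a polynomial gap for statistical query algorithms, using noise supported on a lattice. For binary labels, randomized response turns parity learning into learning parity with noise, but that gap is unrelated to the number of classes.

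In [15, 16, 17], the noise is designed to make the problem hard. In our problem the label noise is uniform or absent, and the privacy noise is designed by the learner.

## 3 Preliminaries

### 3.1 Label DP

Labels lie in $[K]=\{0,\dots,K-1\}$, and $0<\epsilon\le1$.

**Definition 1.** A mechanism $Q$ is $\epsilon$-local label DP if $Q(z|y)\le e^\epsilon Q(z|y')$ for all labels $y,y'$ and all reports $z$. For continuous reports, $Q$ denotes a density.

**Definition 2.** A *protocol* sees the features $X_1,\dots,X_N$. For $i=1,\dots,N$, it chooses an $\epsilon$-local label DP mechanism $Q_i$ and receives $Z_i\sim Q_i(\cdot|Y_i)$. The choice may depend on all features, its own coins and $Z_{<i}$. It then outputs a classifier $c$. It is *single-stage* if the mechanisms do not depend on the reports.

A protocol is *efficient* if it can choose and sample $Q_i$, compute the ratios $Q_i(z|y)/Q_i(z|y')$, and produce and evaluate $c$ in polynomial time.

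### 3.2 Classification Risk

Identify $\mathbb R^{2d}$ with $\mathbb C^d$, and let $X$ be standard complex Gaussian, so that $\mathbb E[XX^*]=I$. Put $\mu_j=e^{2\pi\mathrm i j/K}$, and let $J(t)=\arg\max_j\mathrm{Re}(\bar\mu_jt)$ be the sector containing $t\in\mathbb C$. The target is

$$h(x)=h_{w,\sigma}(x)=\sigma(J(w^*x)),$$

where $w\in\mathbb C^d$ is an unknown unit vector and $\sigma\in\Sigma$ is an unknown permutation. This is a multiclass linear classifier whose real weight matrix has rank two. The family $\Sigma$ of output layers is either the full group $S_K$ or, for prime $K$, the affine group of maps $j\mapsto aj+b \bmod K$ with $a\neq0$.

The label $Y$ equals $h(X)$ with a known probability $\rho\in(0,1]$, and is uniform otherwise. Thus $h$ is the Bayes classifier, and the excess risk of $c$ is $\rho\cdot\mathrm{err}(c)$, where $\mathrm{err}(c)=\mathrm P(c(X)\ne h(X))$. A method *learns* if, for every $w$ and $\sigma$, it achieves $\mathrm{err}(c)\le1/10$ with probability at least $9/10$. Recall that $\theta=\epsilon\rho$.

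For any protocol, define

$$\bar Q_i=\frac1K\sum_yQ_i(\cdot|y),\qquad g_{i,z}(j)=\rho\left(\frac{Q_i(z|\sigma(j))}{\bar Q_i(z)}-1\right).$$

Write $\bar{\mathbb E}_i$ for expectation over $z\sim\bar Q_i$. Given the target, the features and the past, $Z_i$ has density $1+g_{i,z}(J(w^*X_i))$ with respect to $\bar Q_i$. Moreover,

$$|g_{i,z}(j)|\le2\theta,\qquad \sum_jg_{i,z}(j)=0,\qquad \bar{\mathbb E}_i\,g_{i,z}(j)=0.\tag{1}$$

Vector approximation flips each bit of the one-hot encoding of $Y_i$ independently with probability $q_0=1/(1+e^{\epsilon/2})$. This is $\epsilon$-local label DP [3, Theorem 1]. We debias its output by

$$V_i(y)=\frac1\rho\left(\frac{Z_i(y)-q_0}{1-2q_0}-\frac{1-\rho}K\right).$$

Then $\mathbb E[V_i(y)|X_i]=\mathbf 1(y=h(X_i))$ and $|V_i(y)|=O(1/\theta)$. The coordinates are independent given $Y_i$, so every $f:[K]\to\mathbb C$ satisfies

$$\mathbb E\Big[\Big|\sum_yf(y)V_i(y)\Big|^2\,\Big|\,X_i\Big]=O(K\|f\|_\infty^2/\theta^2).\tag{2}$$

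Standard arguments give the statistical benchmark.

**Proposition 1.** *Vector approximation with exhaustive search learns from $O((d\ln K+\ln|\Sigma|)/\theta^2)$ samples. For $d$ and $K$ larger than an absolute constant, every protocol needs $\Omega(d/\theta^2)$ samples.*

*Proof.* Let $\mathcal H$ be a finite set of classifiers, and maximize $\sum_iV_i(c(X_i))$ over $c\in\mathcal H$. By Hoeffding's inequality, $O(\ln(2|\mathcal H|)/\theta^2)$ samples give an error within $1/20$ of the best in $\mathcal H$, with probability $0.99$.

Each of the $K$ lines containing a sector boundary separates $w^*X$ from $v^*X$ with probability at most $\|w-v\|/2$. Hence, for unit $v$,

$$\mathrm{err}(h_{v,\sigma})\le K\|w-v\|/2.\tag{3}$$

The sphere has a $1/(10K)$-net of size at most $(30K)^{2d}$, which gives the upper bound.

For the lower bound, let $\sigma$ be the identity and $w$ uniform. By (1), the mutual information between $w$ and the learner's view is at most $4N\theta^2$. We have $\mathbb E[\bar\mu_{h(X)}X]=\kappa_Kw$ with $\kappa_K\to\sqrt\pi/2$. If $\mathrm{err}(c)\le1/10$, Cauchy–Schwarz gives $\|\mathbb E[\bar\mu_{c(X)}X]-\kappa_Kw\|\le\sqrt{0.4}$. So $w$ lies in a ball of radius $3/4$ determined by $c$. Such a ball contains an $e^{-\Omega(d)}$ fraction of the sphere, and Fano's inequality gives the claim. ∎

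### 3.3 Hardness Assumption

Let $\lambda=\lambda(K)\ge\ln^2K$ be an integer.

**Assumption 1.** For every constant $C$, there are a modulus $K^C\le q\le K^{O(1)}$ and a distribution $\chi$ on integers of magnitude at most $qK^{-C}$ with the following property. Let $\mathbf s$ be uniform in $\{\pm1\}^\lambda$. Consider polynomially many samples $(\mathbf a,\mathbf s^\top\mathbf a+e\bmod q)$, with $\mathbf a$ uniform in $\mathbb Z_q^\lambda$ and $e\sim\chi$. No circuits of size $K^{O(1)}$ distinguish them from uniform samples with inverse-polynomial advantage.

LWE with a uniform secret reduces to this form. The reduction increases the dimension by a factor $O(\log q)$ and the noise by a factor $O(\sqrt\lambda)$ [18]. Hence the standard LWE assumption, with polynomial modulus and every inverse-polynomial noise rate, gives Assumption 1 with $\lambda=\lceil K^\gamma\rceil$ for every fixed $\gamma>0$. That assumption follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [19].

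Subexponential LWE allows circuit size, inverse advantage and modulus-to-noise ratio $2^{n^\gamma}$ in dimension $n$, for some $\gamma>0$. It gives Assumption 1 with $\lambda=\mathrm{polylog}(K)$.

### 3.4 Notations

We let $K\to\infty$, with $d$, $N$ and $1/\theta$ at most polynomial in $K$. Put $\ell=\ln K$ and $\mathrm{ph}(t)=t/|t|$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of $\ell$. As usual, real numbers are handled to polynomially many bits. Numerical errors in sampling and integration can be made smaller than any inverse polynomial, and we omit them.

## 4 The Proposed Method

This section gives the efficient upper bounds. The method first finds the hidden plane roughly, by a noisy power iteration in the spirit of [20]. It then repeatedly doubles an angular frequency, as in phase estimation [21].

### 4.1 Method description

There are two kinds of steps. Each uses a fresh batch of $n$ users.

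A **label step** with a scalar weight $a(x)$ uses vector approximation and computes

$$f(y)=\frac Kn\sum_iV_i(y)a(X_i).$$

A **feature step** with a vector weight $b(x)$ uses the current $f$. User $i$ reports $f(Y_i)+\xi_i$, where the real and imaginary parts of $\xi_i$ are independent Laplace variables of scale $4\|f\|_\infty/\epsilon$. This is $\epsilon$-local label DP. The learner computes

$$W_i=\frac1\rho\Big(f(Y_i)+\xi_i-\frac{1-\rho}K\sum_yf(y)\Big),\qquad m=\frac1n\sum_iW_i\,b(X_i).$$

The method has three phases.

1. Draw $f$ with independent standard complex Gaussian entries. Run a feature step with $b(x)=\bar x$, and set $v=\bar m/\|m\|$. Then repeat $\lceil\ell\rceil$ times: run a label step with $a(x)=v^*x$, run the same feature step, and reset $v=\bar m/\|m\|$.
2. For $k=1,2,4,\dots$ up to $K/2$, run a label step with $a(x)=\mathrm{ph}(v^*x)^k$ and a feature step with $b(x)=x\,\overline{v^*x}\;\overline{a(x)}$. Replace $v$ by the normalization of
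$$v+\frac2k\Big(v-\frac m{v^*m}\Big).$$
3. On a last batch, maximize $\sum_iV_i(c(X_i))$ over the classifiers $c(x)=\phi(J(e^{\mathrm i\psi}v^*x))$. Here $\psi$ ranges over a grid of mesh $1/(\ell K)$, and $\phi$ over all maps $[K]\to[K]$. For each $\psi$, the best $\phi$ is found one sector at a time.

The *single-stage variant* uses vector approximation throughout, with $W_i=\sum_yf(y)V_i(y)$. The *non-private variant* does the same with $q_0=0$.

### 4.2 Analysis

**Theorem 1.** *The following numbers of samples suffice for learning in polynomial time.*

*(a) For either $\Sigma$: $\tilde O((d+K\sqrt d)/\theta^2)$ with $O(\ln K)$ stages, $\tilde O(K(d+K)/\theta^2)$ with one stage, and $\tilde O((d+K)/\rho^2)$ without privacy.*

*(b) For the affine group: $\tilde O(Kd/\theta^2)$ with one stage, and $\tilde O(d/\rho^2)$ without privacy.*

*Proof.* **Means.** Put $\omega=\mathrm{ph}(w^*X)$ and $\nu_y=\mu_{\sigma^{-1}(y)}$. For $1\le k\le K/2$, let $\gamma_k=\frac{\sin(\pi k/K)}{\pi k/K}\ge2/\pi$, and define

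$$\hat f(k)=\mathbb E_X[f(h(X))\bar\omega^k]=\frac{\gamma_k}K\sum_yf(y)\bar\nu_y^k.$$

The phase $\omega$ is uniform and independent of $\bar\omega X$. Our weights satisfy $a(e^{\mathrm i\psi}x)=e^{\mathrm ik\psi}a(x)$ and $b(e^{\mathrm i\psi}x)=e^{-\mathrm ik\psi}b(x)$, with $k=1$ in Phase 1. Given the earlier batches, we therefore have

$$\mathbb Ef(y)=\gamma_k\nu_y^kA,\qquad \mathbb E\hat f(k)=\gamma_k^2A,\qquad \mathbb Em=\hat f(k)\,\mathbb E[\omega^kb(X)],\tag{4}$$

where $A=\mathbb E[\bar\omega^ka(X)]$.

**Deviations.** Define $(\alpha,\beta)$ for the multi-stage, single-stage and non-private variants, respectively, as

$$\frac{(\sqrt K,\,1)}{\theta\sqrt n},\qquad \frac{(\sqrt K,\,\sqrt K)}{\theta\sqrt n},\qquad \frac{(1,\,1)}{\rho\sqrt n}.$$

The sample sizes in (a) allow us to choose $n$ such that

$$\max\{\alpha,\ \beta\sqrt{d+K},\ \alpha\beta\sqrt{Kd}\}\le\ell^{-6}.\tag{5}$$

In each step, the relevant bounds below hold with probability $1-O(\ell^{-2})$:

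$$\begin{aligned}|\hat f(k)-\mathbb E\hat f(k)|&\le\ell\alpha,&\|f-\mathbb Ef\|_\infty&\le\ell\alpha\sqrt K,\\ |w^\top(m-\mathbb Em)|&\le\ell\beta\|f\|_\infty,&\|m-\mathbb Em\|&\le\ell\beta\sqrt d\,\|f\|_\infty.\end{aligned}\tag{6}$$

All but the sup-norm bound follow from Chebyshev's inequality. The variances are bounded by (2), by the variance of the Laplace noise, or, without privacy, by $\sum_y|V_i(y)|\le2/\rho$.

For the sup-norm bound, the private summands $V_i(y)a(X_i)$ are sub-Gaussian with scale $O(1/\theta)$. The non-private summands have $r$-th absolute moments at most $r!\,O(1/\rho)^r/K$, because $|a(X_i)|$ is independent of $Y_i$. Bernstein's inequality applies to them since $n\ge\ell^{12}K$. In both cases, each coordinate fails with probability $e^{-\Omega(\ell^2)}$.

There are $O(\ell)$ steps, so we may assume (6) throughout. Put $H=1+\ell\alpha\sqrt K$. By (5), $H\le\sqrt K$ and $\ell\beta\sqrt d\,H\le2\ell^{-4}$. Let $\mathrm{dist}(v)=\sqrt{1-|v^*w|^2}/|v^*w|$.

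**Phase 1.** Here $\mathbb E[\omega\bar X]=\frac{\sqrt\pi}2\bar w$ and $|A|=\frac{\sqrt\pi}2|v^*w|$. Let $u=|\hat f(1)|/\|f\|_\infty$. The initial $f$ satisfies $1/u\le\ell^2\sqrt K$ with probability $1-o(1)$.

Whenever this inequality holds, (5) gives $u\ge4\ell\beta$. By (4) and (6), the feature step returns $v$ with

$$\mathrm{dist}(v)\le2\ell\beta\sqrt d/u.\tag{7}$$

By (5) again, $|v^*w|\gtrsim\ell^3\alpha$. The next label step thus gives $|\hat f(1)|\ge|v^*w|/2$ and $\|f\|_\infty\le|v^*w|+\ell\alpha\sqrt K$. Since $1/|v^*w|\le1+\mathrm{dist}(v)$, the new value $u'$ satisfies

$$1/u'\lesssim H+\ell^{-4}/u.$$

So the inequality $1/u\le\ell^2\sqrt K$ is preserved, and $1/u\lesssim H$ after $\lceil\ell\rceil$ rounds. Then (7) gives $\mathrm{dist}(v)\lesssim\ell^{-4}$.

**Phase 2.** Suppose that $\mathrm{dist}(v)\le1/(\ell k)$ before the round with frequency $k$. This holds for $k=1$. Write $w$ as a multiple of $v+e$, where $e\perp v$ and $\|e\|=\mathrm{dist}(v)$. Put $s=v^*X$ and $\zeta=e^*X/s$. Up to a constant phase, $\omega=\mathrm{ph}(s)\,\mathrm{ph}(1+\zeta)$.

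The variable $s$ is independent of the part of $X$ orthogonal to $v$, and $\mathbb E|s|^{-1}<\infty$. Since $|\mathrm{ph}(1+\zeta)^k-1|\le2k|\zeta|$, we get $|A|\ge1-O(1/\ell)$. Hence $|\hat f(k)|\ge1/3$ and $\|f\|_\infty\le H$.

For all $\zeta\ne-1$,

$$\mathrm{ph}(1+\zeta)^k=1+\tfrac k2(\zeta-\bar\zeta)+O(k^2|\zeta|^2).$$

This is Taylor's formula for $|\zeta|\le1/2$, and is immediate otherwise. Gaussian symmetry gives $\mathbb E[X\bar s]=v$, $\mathbb E[\zeta X\bar s]=0$ and $\mathbb E[\bar\zeta X\bar s]=e$. For every unit vector $v'$, we also have $\mathbb E[|\zeta|^2|s|\,|v'^*X|]\lesssim\|e\|^2$. Therefore

$$\mathbb E[\mathrm{ph}(1+\zeta)^kX\bar s]=v-\tfrac k2e+O(\ell^{-2})$$

in Euclidean norm. With (4) and (6), this gives $m/(v^*m)=v-\frac k2e+O(\ell^{-2})$. The update is then $v+e+O(\ell^{-2}/k)$, so the new distance is at most $1/(2\ell k)$. By induction, Phase 2 ends with $\mathrm{dist}(v)\le2/(\ell K)$.

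**Phase 3.** By (3), some candidate has error $O(1/\ell)$. There are $e^{O(K\ell)}$ candidates, so the selection argument of Proposition 1 proves (a). Without privacy, that argument holds with $\rho$ in place of $\theta$.

For (b), run Phases 1 and 2 for each of the fewer than $K^2$ possible $\sigma$, on the same batches. Use $f(y)=\mu_{\sigma^{-1}(y)}^k$ in place of the initial $f$ and the label steps. For the true $\sigma$, we have $\hat f(k)=\gamma_k$ and $\|f\|_\infty=1$, so the analysis needs only $\beta\sqrt d\le\ell^{-6}$. Phase 3 selects among the polynomially many pairs $(\sigma,\psi)$. ∎

The term $K\sqrt d$ appears because the learner must find a useful function of the labels and a useful direction in feature space together. The next section shows that efficient learners cannot avoid it.

## 5 Lower Bounds for Efficient Learners

Put $L=\lambda^8$ and $\Lambda=L^3$. Under standard LWE, $\Lambda$ can be an arbitrarily small power of $K$. Under subexponential LWE, it can be polylogarithmic. Throughout this section, we suppose that Assumption 1 holds and that

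$$\Lambda\le K,\qquad d\ge2\lambda,\qquad\theta\le1/\Lambda.\tag{8}$$

### 5.1 Lists of Candidate Labels

Let $\mathbb D=\{t\in\mathbb C:|t|\le\lambda\}$. Fix an explicit smooth radial density $\varphi_1$ supported on $1/4\le|p|\le1/2$. Let $p\in\mathbb C$ have density $\varphi(p)=\lambda^2\varphi_1(\lambda p)$. A coset $\mathcal C$ of the lattice $p\mathbb Z[\mathrm i]$ defines the multiset

$$\mathcal J=\{J(u):u\in\mathcal C\cap\mathbb D\},$$

which has $O(\lambda^4)\le L$ elements. We call $\mathcal J$ a *list planted at $t$* if $\mathcal C=t+p\mathbb Z[\mathrm i]$, and a *null list* if $\mathcal C$ is a uniformly random coset.

For $g:[K]\to\mathbb R$ with $\sum_jg(j)=0$, define

$$g(\mathcal J)=\sum_{j\in\mathcal J}g(j),\qquad G(t)=g(J(t))\mathbf 1(t\in\mathbb D),\qquad D(g)=\frac1K\max_j\Big|\sum_{l\le j}g(l)\Big|.$$

**Lemma 1.** *(a) In a null list, every $j$ has the same expected multiplicity, which is at most $L/K$. In particular, $\mathbb Eg(\mathcal J)=0$.*

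*(b) For a list planted at $t$, $\mathbb Eg(\mathcal J)=G(t)+B(t)$. The bias $B$ is linear in $g$ and has mean zero on every circle centered at the origin. Both $\|B\|_\infty$ and its Lipschitz constant are at most $L\,D(g)$.*

*Proof.* The points of a uniform coset have constant intensity, and the sectors of $\mathbb D$ have equal areas. This proves (a).

In (b), the point $t$ contributes $G(t)$. The other points contribute

$$B(t)=\int G(u)\Phi(u-t)\,du,\qquad\Phi(u)=\sum_{k\in\mathbb Z[\mathrm i]\setminus\{0\}}|k|^{-2}\varphi(u/k).$$

The kernel $\Phi$ is radial and $G$ has zero circular means, so $B$ has zero circular means.

Only terms with $2\lambda|u|\le|k|\le4\lambda|u|$ contribute to $\Phi(u)$, and the sum of $|k|^{-2}$ over them is $O(1)$. Thus the first and second derivatives of $\Phi$ are $O(\lambda^3)$ and $O(\lambda^4)$. On $\mathbb D$, the function $G$ depends only on the angle. It has a periodic angular antiderivative $\Psi$ with $|\Psi|\le2\pi D(g)$. Integration by parts gives

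$$B(t)=-\int_0^\lambda\!\!\int_0^{2\pi}\Psi(\psi)\,\partial_\psi\Phi(re^{\mathrm i\psi}-t)\,d\psi\;r\,dr.$$

Hence $|B|\lesssim\lambda^6D(g)$ and $\|\nabla B\|\lesssim\lambda^7D(g)$. ∎

Next we define two experiments. Fix $\tau\in[0,1/2]$ with $N\tau\le d/8$. Draw a uniform unit vector $w$ and features $X_1,\dots,X_{N+1}$, and put $t_i=w^*X_i$. Include each $i\le N$ in a set $S$ independently with probability $\tau$.

An observer receives all features, the set $S$, the exact value $t_i$ for each $i\in S$, and an independently drawn list $\mathcal J_i$ for each $i\notin S$. In *world 1*, this list is planted at $t_i$. In *world 0*, it is null.

**Lemma 2.** *For large $K$, a polynomial-size observer distinguishes the two worlds with advantage at most $K^{-2}$.*

The proof is in Appendix A.

### 5.2 Simulating a Private Protocol

**Theorem 2.** *Suppose that Assumption 1 and (8) hold, and let $w$ and $\sigma\in\Sigma$ be uniform. The output of an efficient protocol satisfies $\mathbb E\,\mathrm{err}(c)=1-o(1)$ in each of the following cases.*

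*(a) $\Sigma$ is either group, and $N\le\dfrac K{\Lambda\theta^2}$.*

*(b) $\Sigma=S_K$, the protocol is single-stage, and $N\le\dfrac{d\sqrt K}{\Lambda\theta}$.*

*(c) $\Sigma=S_K$, and $N\le\dfrac1\Lambda\min\left\{\dfrac{K\sqrt d}{\theta^2},\dfrac{d\sqrt K}\theta\right\}$.*

*Proof.* Let $G_{i,z}$ and $B_{i,z}$ be the functions associated with $g_{i,z}$. A *run* consists of $w$, $\sigma$, the features, the protocol's coins and the reports. All $t_i$ lie in $\mathbb D$, except with probability $(N+1)e^{-\lambda^2}=o(1)$. We may therefore take the density of $Z_i$ to be $1+G_{i,z}(t_i)$, and we call this the *real run*. All report densities are relative to $\bar Q_i$.

**Step 1: the simulator.** We use the following sampling rule for a computable function $F$ with $|F|\le1/2$. Draw $z,z'$ independently from $\bar Q_i$. Return $z$ with probability $(1+F(z)-F(z'))/2$, and otherwise return $z'$. The result has density $1+F-\bar{\mathbb E}_iF$.

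In case (a), set $\tau=0$. In cases (b) and (c), set

$$D_0=\lambda\theta/\sqrt K,\qquad\tau=2LD_0.$$

Then $\tau\le1/2$ and $N\tau\le d/8$. Call $z$ *good* at step $i$ if $D(g_{i,z})\le D_0$, and *bad* otherwise.

The observer draws $\sigma$ itself and runs the protocol. It generates $Z_i$ by the sampling rule with

$$F(z)=\begin{cases}g_{i,z}(\mathcal J_i)/(1-\tau),&i\notin S,\\ -B_{i,z}(t_i)\,\mathbf 1(z\text{ good})/\tau,&i\in S.\end{cases}$$

The first expression has magnitude at most $4\theta L\le1/2$. The second has magnitude at most $1/2$ by Lemma 1. At every step, the observer also draws a spare report $Z_i'\sim\bar Q_i$, which the protocol does not see. All of this takes polynomial time.

Put $\tilde B=0$ in case (a). In the other cases, put

$$\tilde B_{i,z}=B_{i,z}\mathbf 1(z\text{ good})-\bar{\mathbb E}_i[B_{i,z}\mathbf 1(z\text{ good})].$$

This function of $t$ is bounded by $\tau$, is $\tau$-Lipschitz, and has zero circular means.

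Condition on $w$, $\sigma$, the features, the coins and $Z_{<i}$. Average over the list $\mathcal J_i$ and over whether $i\in S$. By (1) and Lemma 1, the density of $Z_i$ is

$$\begin{aligned}&1+G_{i,z}(t_i)+B_{i,z}(t_i)-\tilde B_{i,z}(t_i)&&\text{in world 1},\\&1-\tilde B_{i,z}(t_i)&&\text{in world 0}.\end{aligned}\tag{9}$$

We write $\mathrm P_1,\mathbb E_1$ and $\mathrm P_0,\mathbb E_0$ for the two worlds.

**Step 2: reduction to a comparison of runs.** Suppose that the run in world 1 is within $o(1)$ of the real run in total variation. Let the observer accept if $c(X_{N+1})\in\sigma(\mathcal J_{N+1})$.

In world 0, it accepts with probability at most $L/K$, by Lemma 1(a). In world 1, the list contains $J(t_{N+1})$ whenever $t_{N+1}\in\mathbb D$. It then accepts with probability at least $1-\mathbb E\,\mathrm{err}(c)-o(1)$, where the expectation refers to the real run. Lemma 2 now gives the theorem. It remains to prove the total variation bound.

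**Step 3: case (a).** The observer can compute

$$M=\frac1{4N\theta^2}\sum_{i=1}^ND(g_{i,Z_i'})^2\in[0,1].$$

Apply the chain rule, and bound each conditional KL divergence by the $\chi^2$ divergence. By (9) and Lemma 1,

$$\mathrm{KL}(\text{world 1}\,\|\,\text{real})\le2\sum_i\mathbb E_1\bar{\mathbb E}_i\,B_{i,z}(t_i)^2\le8L^2N\theta^2\,\mathbb E_1M.\tag{10}$$

In world 0, every report has law $\bar Q_i$, so $(Q_i,Z_i')$ is independent of $\sigma$. Given this pair, $g=g_{i,Z_i'}$ is a fixed zero-sum vector permuted by $\sigma$. Both groups send a pair of distinct indices to a uniform pair of distinct indices. Thus $\mathbb E[g(j)g(l)]\le0$ for $j\ne l$, and $\mathbb E(\sum_{j\in I}g(j))^2\le4\theta^2|I|$ for every set $I$.

We now use the Rademacher–Menshov argument. Each prefix of $[K]$ is a disjoint union of at most $r=1+\lfloor\log_2K\rfloor$ dyadic intervals. Apply Cauchy–Schwarz, and sum over all dyadic intervals at the $r$ scales. This gives $\mathbb E_0D(g)^2\le4\theta^2r^2/K$, so $\mathbb E_0M\le r^2/K$.

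An observer may accept with probability $M$, so Lemma 2 gives $\mathbb E_1M\lesssim\ell^2/K$. The right side of (10) is then $O(\ell^2/L)=o(1)$. Pinsker's inequality settles case (a).

**Step 4: bad reports are rare in cases (b) and (c).** Let $\mathcal E$ be the event that some spare report is bad. Let $\mathrm P_\circ$ be the law under which every $Z_i$ is drawn from $\bar Q_i$. Under this law, $(Q_i,Z_i')$ is independent of $\sigma$. Hoeffding's inequality for sampling without replacement, applied to every prefix and every step, gives

$$\mathrm P_\circ(\mathcal E)\le2NKe^{-\lambda^2/8}=o(1).$$

In case (b), the mechanisms ignore the reports, so $\mathrm P_0(\mathcal E)=\mathrm P_\circ(\mathcal E)$.

For case (c), let $\mathcal F$ consist of $\sigma$, the features and the coins. We compare the laws of $(\mathcal F,Z_1,\dots,Z_N)$, with $w$ hidden. By (9),

$$\mathrm{KL}(\mathrm P_0\|\mathrm P_\circ)\le\sum_i\mathbb E_0\bar{\mathbb E}_i\Big(\mathbb E_0[\tilde B_{i,z}(t_i)\mid\mathcal F,Z_{<i}]\Big)^2.\tag{11}$$

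Fix $i$, and write $w=w'+re^{\mathrm i\psi}X_i/\|X_i\|$, with $w'\perp X_i$ and $r\ge0$. Let $\mathcal F'=(\mathcal F,w',r)$. Given $\mathcal F'$, the angle $\psi$ is uniform, so $t_i$ is uniform on a circle.

For $j<i$, changing $\psi$ moves $t_j$ by at most $\Delta_j=2r|X_i^*X_j|/\|X_i\|$. Here $\mathbb E\Delta_j^2=4/d$, since $r$ is independent of the features and $\mathbb Er^2=1/d$. The world 0 densities are at least $1/2$ and are $\tau$-Lipschitz. So the laws of $Z_{<i}$ under any two values of $\psi$ have KL divergence at most $2\tau^2\sum_{j<i}\Delta_j^2$. It follows that

$$I(\psi;Z_{<i}\mid\mathcal F')\le8N\tau^2/d.$$

Given $\mathcal F'$ and $Z_{<i}$, each $\tilde B_{i,z}$ is a fixed function, bounded by $\tau$, with mean zero under uniform $\psi$. By Pinsker's inequality, its squared posterior mean is at most $2\tau^2$ times the KL divergence of the posterior of $\psi$ from the uniform law. By Jensen's inequality, replacing $\mathcal F$ by $\mathcal F'$ can only increase the $i$-th term of (11). Hence

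$$\mathrm{KL}(\mathrm P_0\|\mathrm P_\circ)\le16N^2\tau^4/d=o(1),$$

because $N\tau^2\le4\lambda^{-6}\sqrt d$.

In both cases, $\mathrm P_0(\mathcal E)=o(1)$. The observer can recognize $\mathcal E$, so Lemma 2 gives $\mathrm P_1(\mathcal E)=o(1)$.

**Step 5: coupling.** Let $\pi_i$ be the $\bar Q_i$-probability of a bad report. It is determined before step $i$. By linearity and (1), $\bar{\mathbb E}_iB_{i,z}=0$, and so

$$B_{i,z}-\tilde B_{i,z}=B_{i,z}\mathbf 1(z\text{ bad})-\bar{\mathbb E}_i[B_{i,z}\mathbf 1(z\text{ bad})].$$

Also, $|B_{i,z}|\le2\theta L\le1$. By (9), the conditional laws of $Z_i$ in world 1 and in the real run differ by at most $\pi_i$ in total variation.

Couple the two runs maximally at each step, and fix $\eta>0$. The probability that they first differ at a step with $\pi_1+\dots+\pi_i\le\eta$ is at most $\eta$. Given the run, the spare reports are independent, so

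$$\mathrm P_1(\mathcal E)\ge(1-e^{-\eta})\,\mathrm P_1\Big(\sum_i\pi_i>\eta\Big).$$

The total variation distance is thus at most $\eta+\mathrm P_1(\mathcal E)/(1-e^{-\eta})$. Letting $K\to\infty$ and then $\eta\to0$ proves (b) and (c). ∎

Combining the upper and lower bounds gives the entries of Table 1.

**Corollary 1.** *Suppose that Assumption 1 and (8) hold.*

*(a) For $\Sigma=S_K$ and $d\ge K/\theta^2$, the sample complexity of efficient protocols is $(d+K\sqrt d)/\theta^2$, up to a factor $\tilde O(\Lambda)$.*

*(b) For the affine group and $d=2\lambda$, it is $K/\theta^2$, up to a factor $\tilde O(\Lambda)$. With unlimited computation, $O(\lambda\ln K/\theta^2)$ samples suffice.*

*Proof.* If $d\ge K/\theta^2$, the first term attains the minimum in Theorem 2(c). Together with Proposition 1 and Theorem 1(a), this proves (a). Part (b) follows from Theorem 2(a), Theorem 1(b) and Proposition 1. ∎

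To see the size of the gap, assume subexponential LWE and take $\theta=1/\Lambda$ in part (b). Polylogarithmically many samples suffice for a learner that is private, and also for one that is efficient. A learner that is both needs more than $K$. Condition (8) can be met with noiseless labels and $\epsilon=1/\Lambda$, or with $\epsilon=1$ and $\rho=1/\Lambda$.

The result also answers the question raised by [3]. Theorem 2 of that paper implies that a prediction is Bayes optimal when all $K$ outputs are within $\theta/10$ of the conditional means of the privatized vector. By our Theorem 2(a), no efficient training procedure reaches this accuracy on a constant fraction of inputs from $K/(\Lambda\theta^2)$ samples, whatever its architecture.

## 6 Conclusion

When a representation must be learned from locally privatized labels, the number of classes can be cheap statistically and expensive computationally. For a rank-two linear classifier with sufficiently many Gaussian features, efficiency raises the sample complexity from $d/\theta^2$ to $(d+K\sqrt d)/\theta^2$, assuming LWE. A better mechanism cannot remove this loss. Multi-stage training removes it once $d$ is about $K^2$, while single-stage methods continue to pay a polynomial factor.

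**Limitations:** The lower bounds need $\epsilon\rho\le K^{-\delta}$, or $\epsilon\rho\le1/\mathrm{polylog}(K)$ under subexponential LWE. We do not cover the case in which both $\epsilon$ and $\rho$ are constants. For arbitrary output layers, our bounds do not match for single-stage protocols, nor in general for $d<K/\theta^2$. We assume that each label is randomized once, by a mechanism with computable likelihood ratios. The results are asymptotic, and the exponent in $\Lambda=\lambda^{24}$ is not optimized.

## References

[1] K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. COLT, 2011.

[2] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi and C. Zhang. Deep learning with label differential privacy. NeurIPS, 2021.

[3] P. Zhao, R. Fan, H. Wu, Q. Li, J. Wu and Z. Liu. Enhancing learning with label differential privacy by vector approximation. arXiv:2405.15150, 2024.

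[4] M. Malek, I. Mironov, K. Prasad, I. Shilov and F. Tramèr. Antipodes of label differential privacy: PATE and ALIBI. NeurIPS, 2021.

[5] Ú. Erlingsson, V. Pihur and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS, 2014.

[6] P. Zhao, C. Ma, L. Shen, S. Wang and R. Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309, 2025.

[7] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

[8] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[9] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.

[10] M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

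[11] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.

[12] A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.

[13] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.

[14] A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS, 2022.

[15] I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.

[16] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.

[17] I. Diakonikolas, C. Gao, D. Kane, J. Lafferty and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.

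[18] D. Micciancio. On the hardness of learning with errors with binary secrets. Theory of Computing, 2018.

[19] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.

[20] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.

[21] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

## Appendix A. Proof of Lemma 2

We map LWE samples to world 1 and uniform samples to world 0, with total variation error $o(K^{-2})$. Since $d\ge2\lambda\ge2\ln^2K$, polynomially many errors of size $e^{-\Omega(\lambda)}$ or $e^{-\Omega(d)}$ are negligible.

**Exact samples.** Draw $S$ and the features $X_i$ for $i\in S$. Let $E$ be their span. Let $w_0$ be the projection of a uniform unit vector onto $E$, and put $\kappa=\sqrt{1-\|w_0\|^2}$. By Chernoff's bound and concentration on the sphere, $|S|\le d/4$ and $\kappa\ge1/2$, except with probability $e^{-\Omega(d)}$.

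Draw a uniform linear isometry $U:\mathbb C^\lambda\to E^\perp$. For the analysis, define

$$w=w_0+\kappa\,U\mathbf s/\sqrt\lambda.$$

Here $\mathbf s$ is the LWE secret, or an independent sign vector if the input is uniform. The vector $U\mathbf s/\sqrt\lambda$ is uniform on the unit sphere of $E^\perp$. So, up to the exceptional event, $w$ is uniform and independent of $S$ and $(X_i)_{i\in S}$. For $i\in S$, the reduction can output $t_i=w_0^*X_i$ without knowing $\mathbf s$.

**Gaussian samples.** For each $i\notin S$, draw $p_i\sim\varphi$ and put $r=\kappa/(|p_i|\sqrt\lambda)\ge\sqrt\lambda$. Take an input sample, add independent uniform variables from $[0,1)$ to all its coordinates, and divide by $q$. Call the result $(\mathbf u,y)$. The vector $\mathbf u$ is uniform on $[0,1)^\lambda$.

For an LWE input, $y=\mathbf s^\top\mathbf u+e\bmod1$, with $|e|\le(\lambda+2)K^{-C}$. For a uniform input, $y$ is uniform and independent of $\mathbf u$.

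Following [14], draw $\xi$ from $N(0,r^2I/2)$ conditioned on $\xi\in\mathbf u+\mathbb Z^\lambda$. By Poisson summation, this Gaussian reduced modulo $\mathbb Z^\lambda$ is within $O(\lambda e^{-\pi^2r^2})$ of uniform. Hence $\xi$ is equally close to the unconditioned Gaussian. Since $\mathbf s$ is integral, $\mathbf s^\top\xi=\mathbf s^\top\mathbf u\bmod1$.

Do this twice, and combine the results as real and imaginary parts to obtain $\xi\in\mathbb C^\lambda$ and $y\in\mathbb C$. With a fresh standard complex Gaussian $X_i'\in\mathbb C^d$, set

$$X_i=\frac{p_i\sqrt\lambda}\kappa\,U\xi+(I-UU^*)X_i',\qquad \mathcal C_i=w_0^*X_i+p_iy+p_i\mathbb Z[\mathrm i].$$

Output $X_i$ and the list of $\mathcal C_i$. Up to negligible error, these $X_i$ are independent standard Gaussians, independent of $w$, the exact samples and all $p_i$. Moreover,

$$t_i=w_0^*X_i+p_i\,\mathbf s^\top\xi.$$

**The two cases.** For a uniform input, $\mathcal C_i$ is an independent uniform coset. This is world 0.

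For an LWE input, $\mathcal C_i$ is $t_i+p_i\mathbb Z[\mathrm i]$ shifted by $O(K^{-C})$. The shift changes the list only if a point of the unshifted coset lies within $O(K^{-C})$ of the boundary of a sector of $\mathbb D$. That region has area $O(\lambda K^{1-C})$. Since $t_i$ is Gaussian and independent of $p_i$, the points of the coset have intensity $O(\lambda^2)$.

So some list changes with probability $O(N\lambda^3K^{1-C})$, which is $o(K^{-2})$ for a large enough constant $C$. Otherwise the output is that of world 1. An observer with advantage greater than $K^{-2}$ would therefore contradict Assumption 1. ∎
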